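# SpecMuon and the Price of Spectral Truncation: Tight Lower Bounds under the Polyak–Łojasiewicz Condition

Claude

*Autonomous unpublished manuscript*

## Abstract

SpecMuon, in the form analyzed by Lu, Zhang and Lin, updates an $m\times n$ weight matrix using only loss values and the $k$ leading singular modes of the gradient. We determine how fast any method with this information can minimize an $L$-smooth loss satisfying the Polyak–Łojasiewicz condition with constant $\mu$. Suppose that $2k\le m\le n$, that $L/\mu$ exceeds an absolute constant, and that the horizon $T$ satisfies $T\log T\lesssim mn/k^2$. Then every deterministic method needs $\Omega\big(\frac L\mu\frac mk\log\frac1\varepsilon\big)$ iterations in the worst case to reach a small relative accuracy $\varepsilon$. Every randomized method needs $\Omega\big(\frac L\mu\frac mk\big)$ iterations to halve the optimality gap. Both bounds are tight, apply to square matrices, and place no restriction on where the method queries. The hard losses are not convex. We also show that SpecMuon, with the step-size rule of its convergence analysis (unit scaling, relaxation tolerance at least $1/2$), has worst-case linear rate $\Theta\big(\mu/(L\max\{k,m/k\})\big)$. Its best worst-case budget is therefore $k\asymp\sqrt m$.

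## 1 Introduction

Networks used in scientific machine learning have matrix-valued parameters, and a growing family of optimizers works in the singular basis of the gradient. Muon [2] gives all singular directions the same step length. SpecMuon [1] controls each of them with a relaxed scalar auxiliary variable (RSAV) [3, 4]. Its authors state a linear convergence rate under the Polyak–Łojasiewicz (PL) condition and list sharper rates among their open questions.

To limit its cost, the analyzed form of SpecMuon retains only $k$ singular modes. One justification offered in [1, Section 3.2] is that a discarded direction is recovered once its singular value becomes one of the largest. This does not say how long recovery takes. Experiments with other truncated versions of Muon suggest that the loss in speed can be substantial [5, 6].

A one-step estimate shows that truncation need cost no more than a factor $m/k$. It is less clear that this factor must be paid throughout a run. A method can remember old modes, use momentum, compare loss values, or perturb the weights so that a chosen direction becomes dominant. For a square matrix, the singular vectors seen in $m/k$ iterations may already span the whole row and column spaces. Arguments based on unexplored rows or columns stop at that point.

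We show that, in the worst case and over long horizons, none of these devices removes the factor. We construct losses whose gradient has two diagonal blocks. One block offers fast descent, but spreads it over many small singular values. The other offers slow descent and keeps supplying $k$ larger singular values, which conceal the first block.

Our contributions are the following. The first two assume $2k\le m\le n$, a sufficiently large ratio $L/\mu$, and a horizon with $T\log T\lesssim mn/k^2$.

- **Deterministic Lower Bound:** With loss values and $k$ leading modes, the optimal complexity for small $\varepsilon$ is $\Theta\big(\frac L\mu\frac mk\log\frac1\varepsilon\big)$ (Theorem 3.3). This exceeds the full-gradient bound of [8] by the factor $m/k$.
- **Randomized Lower Bound:** Halving the gap takes $\Omega\big(\frac L\mu\frac mk\big)$ iterations even with random and unbounded queries (Theorem 3.5). Randomization therefore cannot improve the order of the contraction rate.
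- **Exact Rate of SpecMuon:** With the step-size rule of [1], unit scaling and relaxation tolerance at least $1/2$, the worst-case rate is $\Theta\big(\mu/(L\max\{k,m/k\})\big)$ whenever $L\ge2\mu$ (Theorems 4.1 and 4.2). This matches the lower bounds for $k\le\sqrt m$.

Section 2 fixes the setting and discusses earlier work. Section 3 constructs the hard losses and proves the lower bounds. Section 4 treats SpecMuon itself, and Section 5 lists what remains open.

## 2 Background and Related Work

We minimize $f:\mathbb R^{m\times n}\to\mathbb R$, where $m\le n$, starting from $W^0=0$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, and for the induced norm of a Hessian. The spectral and nuclear norms are $\|\cdot\|_{\rm op}$ and $\|\cdot\|_*$. The letters $c,C$ denote positive absolute constants that may change between lines.

For $0<\mu\le L$, let $\mathcal F(L,\mu)$ be the class studied in [1]:

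- **(A1) Smoothness.** $\nabla f$ is $L$-Lipschitz.
- **(A2) Lower bound.** $f_*:=\inf f>-\infty$.
- **(A3) PL condition.** $\frac12\|\nabla f(W)\|^2\ge\mu(f(W)-f_*)$ for all $W$.

The optimality gap is $\Delta^t:=f(W^t)-f_*$.

### 2.1 SpecMuon

Let $G=\nabla f(W)=\sum_i\sigma_iQ_i$ be a singular value decomposition (SVD), with $\sigma_1\ge\sigma_2\ge\cdots$ and orthonormal rank-one directions $Q_i$. Fix a budget $k\le m$, a shift $\kappa$ with $f_*+\kappa>0$, and a tolerance $\psi\in(0,1)$. Put $E=\sqrt{f(W)+\kappa}$. The auxiliary variables $r_1,\dots,r_k$ start at $E$, and one iteration is

$$
\tilde r_i=\frac{r_i}{1+\eta\sigma_i/(2E^2)},\qquad a_i=\frac{\eta\tilde r_i}{E},\qquad W^+=W-\sum_{i\le k}a_iQ_i. \tag{2.1}
$$

Modes with $\sigma_i=0$ are not retained, so we set $a_i=0$ for them. The relaxation takes $r_i^+=\xi_i\tilde r_i+(1-\xi_i)E^+$, with the smallest $\xi_i\in[0,1]$ such that

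$$
(r_i^+)^2\le r_i^2-(1-\psi)D_i,\qquad D_i:=\sigma_ia_i^2/\eta. \tag{2.2}
$$

This is the quadratic inequality of [1], because $\tilde r_i^2+(\tilde r_i-r_i)^2=r_i^2-D_i$.

The convergence proof in [1] uses $\eta=\tau\frac EL\sum_i\tilde r_i\sigma_i/\sum_i\tilde r_i^2$, summed over the retained modes. We take the value $\tau=1$ that optimizes its estimate. The rule then reads

$$
L\sum_{i\le k}a_i^2=\sum_{i\le k}a_i\sigma_i. \tag{2.3}
$$

This is an equation for $\eta$, and we allow any positive root. The rate in [1] involves an alignment factor for which no lower bound is given. Its proof also equates $\sum_{i\le k}\sigma_i^2$ with $\|G\|^2$, so it does not measure the effect of truncation. We do not use that result.

### 2.2 Algorithms with $k$ modes

Define

$$
[G]_k:=\sum_{i:\ \sigma_i\ge\sigma_k}\sigma_iQ_i,\qquad \rho:=\frac{\mu k}{Lm}.
$$

Including ties makes $[G]_k$ independent of the choice of SVD. A **$k$-mode algorithm** chooses $W^{t+1}$ as an arbitrary measurable function of the answers

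$$
\big(f(W^s),[\nabla f(W^s)]_k\big),\qquad s\le t.
$$

A randomized algorithm may also use an independent seed. Every evaluation counts as an iteration.

The class contains (2.1), with any step sizes, auxiliary variables or momentum computed from these answers. It also allows the number of modes to vary up to $k$. It excludes methods that read the discarded tail, such as the practical Algorithm 1 of [1].

The standard argument for greedy methods [7] gives an upper bound. Since $\|[G]_k\|^2\ge\frac km\|G\|^2$, the update $W^+=W-[G]_k/L$ decreases $f$ by at least $\frac{k}{2Lm}\|G\|^2$. Hence it achieves

$$
\Delta^t\le(1-\rho)^t\Delta^0. \tag{2.4}
$$

### 2.3 Earlier lower bounds

The closest result is due to Yue, Fang and Lin [8]. They prove that deterministic methods with full gradients need $\Omega(\frac L\mu\log\frac1\varepsilon)$ queries under (A1)–(A3). Lower bounds for other PL exponents appear in [9].

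Lower bounds for compressed communication [10, 11] contain a factor analogous to $m/k$. They allow the compressor to be chosen adversarially from a class, and they restrict the form of the iterates. They therefore give no bound for one prescribed compressor, such as the best rank-$k$ approximation. We know of no earlier bound of order $1/\rho$ for arbitrary $k$-mode algorithms.

Our chain follows the ideas of Carmon, Duchi, Hinder and Sidford [12], with geometric weights as in [8] and random hidden directions as in [12, 13]. Choosing a direction orthogonal to a completed run goes back to Nemirovski and Yudin [14]. The new ingredients are the use of a chain to conceal a second spectral block, and Lemma 3.4, which keeps that block concealed from randomized queries.

We use two standard facts.

- **(F1)** If $v$ is uniform on the unit sphere of $\mathbb R^w$ and $e$ is a unit vector, then $\mathbb P(\langle v,e\rangle\ge s)\le \exp(-ws^2/2)$ for $0\le s<1$ [16, Lemma 2.2].
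- **(F2)** A standard Gaussian $p\times q$ matrix $\Gamma$ with $p\le q$ satisfies $\mathbb E\|\Gamma\|_{\rm op}^2\le Cq$ [17, Theorem 4.4.5].

## 3 Methodology

We first build a chain that always has a large partial gradient until its last link is reached. We then place it in one block of $W$, so that this partial gradient produces $k$ large singular values. A second block supplies the PL condition without appearing in $[\nabla f]_k$.

### 3.1 The chain

Fix a smooth nonincreasing $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1/4]$ and $0$ on $[1/2,\infty)$. Given $N\ge1$ and $\beta\in(0,1]$, put $w=\lceil8\log(4N)\rceil$ and $b_j=\beta^j$. Let $v_1,\dots,v_N\in\mathbb R^w$ be unit vectors. For $x=(x_1,\dots,x_N)\in(\mathbb R^w)^N$, set

$$
y_j=\frac{x_j}{b_j},\qquad u_j=\langle y_j,v_j\rangle-1,\qquad h_j=2+\arctan u_j,\qquad \theta_j=\chi(\|y_j-v_j\|),
$$

and $\theta_0=1$. The chain is

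$$
F(x)=\sum_{j=1}^Nb_j^2\Big(\tfrac12\|y_j\|^2+\tfrac32-\theta_{j-1}h_j\Big). \tag{3.1}
$$

Let $F^{[t]}$ be obtained by replacing $\theta_j$ with zero for all $j>t$. It involves only $v_1,\dots,v_{t+1}$. We write $\nabla_j$ for the gradient in $x_j$.

**Lemma 3.1 (Properties of the chain).**

(a) $F\ge0$, $\|\nabla^2F\|\le C$, and $\|\nabla_jF-x_j\|\le Cb_j$.

(b) At any point where $\theta_N=0$, some index $j$ satisfies
$$
\|\nabla_jF\|\ge b_j/8\qquad\text{and}\qquad F\le3\|\nabla F\|^2+C\sum_{i\ge j}b_i^2.
$$

(c) At any point where $\theta_j=0$ for all $j>t$, the functions $F$ and $F^{[t]}$ have the same value and gradient, and $F\ge\frac32\sum_{j\ge t+2}b_j^2$.

(d) Let the $v_j$ be uniform on the sphere. Let $x^0,\dots,x^T$, with $T<N$, be random points such that $x^t$ is independent of $v_j$ whenever $j>t$. With probability at least $63/64$, we have $\theta_j(x^t)=0$ for all $t\le T$ and $j>t$.

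(e) Let $\beta=1$ and $B(x):=F(x)-\frac12\|x\|^2$. Then $|B|\le3N$. For $s>0$ and $l=1,2$, the $l$-th derivative of $(x,s)\mapsto B(x/s)$ in the direction $(\dot x,\dot s)$ has absolute value at most
$$
CNs^{-l}\big(\|\dot x\|/\sqrt N+|\dot s|\big)^l.
$$

*Proof.* (a) We have $0<h_j<4$ and $|u_j|\le\|y_j-v_j\|$. Also $|u-\arctan u|\le u^2/4$ for every $u$. Therefore

$$
\tfrac12\|y_j\|^2+\tfrac32-h_j=\tfrac12\|y_j-v_j\|^2+u_j-\arctan u_j\in\big[0,\tfrac34\|y_j-v_j\|^2\big], \tag{3.2}
$$

which gives $F\ge0$. Each summand in (3.1) has a bounded Hessian because $b_j\le b_{j-1}$, and each $x_j$ occurs in at most two summands. Differentiation gives

$$
g_j:=\frac{\nabla_jF}{b_j}=y_j-\frac{\theta_{j-1}v_j}{1+u_j^2}+\gamma_j(y_j-v_j).
$$

The last term is $-\beta^2h_{j+1}\nabla_{y_j}\theta_j$, and is absent for $j=N$. It has bounded norm, and $\gamma_j\ge0$. This proves (a).

(b) Whenever $\theta_{i-1}=1$,

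$$
\langle g_i,y_i-v_i\rangle\ge\|y_i-v_i\|^2+\frac{u_i^3}{1+u_i^2}\ge\tfrac12\|y_i-v_i\|^2,
$$

so $\|g_i\|\ge\frac12\|y_i-v_i\|$. Let $j$ be the first index with $\theta_j<1$. Then $\|y_j-v_j\|>1/4$, and so $\|g_j\|\ge1/8$. By (3.2), a summand with $i<j$ is at most $3\|\nabla_iF\|^2$. By (a), a summand with $i\ge j$ is at most $\|\nabla_iF\|^2+Cb_i^2$.

(c) The nonnegative function $\theta_j$ has zero gradient wherever it vanishes. This gives the first claim. All summands are nonnegative, and those with $j\ge t+2$ are at least $\frac32b_j^2$.

(d) If $\theta_j>0$, then $\|y_j-v_j\|<1/2$, so $y_j\ne0$ and $\langle v_j,y_j/\|y_j\|\rangle\ge\sqrt3/2$. For $j>t$, this has probability at most $e^{-3w/8}\le(4N)^{-3}$ by (F1). There are at most $N^2$ pairs $(t,j)$.

(e) The bound on $|B|$ is immediate. By homogeneity, take $s=1$. The factors $\theta_j(x_j/s)$ and $h_j(x_j/s)$ have bounded first and second derivatives in $(x_j,s)$. For $\theta_j$ this follows from compact support. For $h_j$ it follows from the boundedness of $(1+|u|)^l\arctan^{(l)}u$ for $l=1,2$. Apply the product rule, sum over $j$, and use Cauchy–Schwarz. ∎

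### 3.2 Placing the chain in a matrix

Assume $2k\le m$, and let $p=\lfloor m/2\rfloor$ and $q=\lfloor n/2\rfloor$. Let $X$ and $Y$ be two $p\times q$ blocks of $W$ with disjoint rows and disjoint columns. Cut $X$ into $k\times k$ tiles, discarding any remainder. Let $\bar X$ be the $\lfloor p/k\rfloor\times\lfloor q/k\rfloor$ matrix of their traces, divided by $\sqrt k$. The entries of $\bar X$ and $Y$ are orthonormal linear functionals of $W$.

Suppose that

$$
N\ge p/k\qquad\text{and}\qquad 4k^2wN\le pq. \tag{3.3}
$$

Then $q\ge kw$, so $\bar X$ contains $\lfloor p/k\rfloor\lfloor q/(kw)\rfloor\ge N$ disjoint row segments of length $w$. Call $N$ of them $x_1,\dots,x_N$. If $f$ depends only on $(x,Y)$, its gradient consists of two diagonal blocks $G_X$ and $G_Y$, padded with zeros.

**Lemma 3.2 (Spectral concealment).** For such an $f$,

$$
\sigma_k(G_X)^2\ge\max\Big\{\frac1k\max_j\|\nabla_jf\|^2,\ \frac1p\|\nabla_xf\|^2\Big\}.
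$$

If $\|G_Y\|_{\rm op}<\sigma_k(G_X)$, then $[\nabla f]_k$ equals $[G_X]_k$ padded with zeros.

*Proof.* Up to zero padding, $G_X=k^{-1/2}\bar G\otimes I_k$, where $\bar G$ is the gradient in $\bar X$. Thus $\sigma_k(G_X)^2=\|\bar G\|_{\rm op}^2/k$. The matrix $\bar G$ has at most $p/k$ rows and contains each $\nabla_jf$ within a row, which gives both estimates. The last assertion follows by combining the SVDs of the two blocks. ∎

### 3.3 Analysis of deterministic algorithms

The lower bounds need one more assumption, in which $C_0$ is a sufficiently large absolute constant.

- **(A4) Size of the problem.** We have $2k\le m\le n$ and $L/\mu\ge C_0$. The integer $T$ satisfies $T\ge1/\rho$ and $C_0k^2T\log T\le mn$.

For square matrices and fixed $k$, this permits horizons of order $n^2/\log n$.

**Theorem 3.3 (Deterministic lower bound).** Under (A4), for every deterministic $k$-mode algorithm there is an $f\in\mathcal F(L,\mu)$ with $\Delta^0>0$ such that

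$$
\Delta^t\ge c\,e^{-C\rho t}\Delta^0\qquad\text{for all }t\le T.
$$

*Proof.* For small $\nu\in(0,1]$ we construct a loss in $\mathcal F(C,c\nu)$. Taking $\nu$ to be a suitable constant multiple of $\mu/L$, with $\nu\ge\mu/L$, and rescaling the loss then gives the theorem.

*Step 1: the loss.* Let $K\ge1$ be a constant fixed in Step 4, and assume $\nu\le1/(2K)$. Put

$$
\delta=K\nu k/p\le\tfrac12,\qquad \beta^2=1-\delta,\qquad N=2T+1.
$$

Then $\rho\le\delta\le CK\rho$, and (A4) implies (3.3). Let $F_+=F+b_N^2$ and $\varphi=\sqrt{F_+}$. For a $p\times q$ matrix $Z$ with $\|Z\|=1$, define

$$
f=\Psi^2,\qquad \Psi=\frac{\varphi^3}{\varphi^2+z^2}-z,\qquad z=\sqrt\nu\,\langle Z,Y\rangle.
$$

Since $2|s|/(1+s^2)^2<2/3$, we have $\partial_z\Psi\le-1/3$. Hence $f_*=0$ and $\frac12\|\nabla f\|^2\ge\frac29\nu f$.

The positive function $F_+$ has a bounded Hessian, so $\|\nabla F_+\|^2\le CF_+$. It follows that $\|\nabla\varphi\|\le C$ and $\|\nabla^2\varphi\|\le C/\varphi$. As a function of $(\varphi,z)$, the loss is smooth away from the origin and homogeneous of degree two, so its second derivatives are bounded. Direct differentiation also gives $|\partial_\varphi f|\le C\varphi$. The chain rule yields $\|\nabla^2f\|\le C$. None of these constants depends on $K$.

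*Step 2: the vectors $v_j$.* Draw them independently and uniformly. Run the algorithm, answering query $t$ as if the loss were $F^{[t]}+b_N^2$. Then $W^t$ depends only on $v_1,\dots,v_t$. By Lemma 3.1(d), we can fix the vectors so that $\theta_j(x^t)=0$ for all $t\le T$ and $j>t$. By Lemma 3.1(c), the answers are those of $F_+$.

*Step 3: the matrix $Z$.* Let $P$ be the orthogonal projection of $\mathbb R^{p\times q}$ onto the complement of $Y^0,\dots,Y^T$. Its rank is at least $pq/2$. For a standard Gaussian $\Gamma$, the matrices $P\Gamma$ and $\Gamma-P\Gamma$ are independent and centered. Jensen's inequality and (F2) give

$$
\mathbb E\|P\Gamma\|_{\rm op}^2\le Cq,\qquad \mathbb E\|P\Gamma\|^2\ge pq/2.
$$

Normalizing a suitable realization, we obtain $Z$ with $\|Z\|=1$, $\|Z\|_{\rm op}^2\le C/p$, and $\langle Z,Y^t\rangle=0$ for all $t\le T$.

*Step 4: consistency.* At each $W^t$ we have $z=0$, and therefore

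$$
f=F_+,\qquad \nabla_xf=\nabla F,\qquad G_Y=-2\sqrt{\nu F_+}\,Z.
$$

Lemmas 3.1(b) and 3.2 give

$$
F_+\le3\|\nabla F\|^2+Cb_j^2/\delta\le(3p+Ck/\delta)\,\sigma_k(G_X)^2.
$$

Consequently $\|G_Y\|_{\rm op}^2\le C(\nu+1/K)\sigma_k(G_X)^2$. Fix $K$ so large that the coefficient is less than one. By Lemma 3.2, the answers of Step 2 are the true answers for $f$.

*Step 5: the gap.* We have $\Delta^0\le\frac52\sum_jb_j^2\le5/(2\delta)$. Lemma 3.1(c) gives

$$
\Delta^t\ge\frac{3}{2\delta}(1-\delta)^{t+2}\big(1-(1-\delta)^T\big).
$$

The claim follows from $\delta T\ge1$ and $\delta\le\min\{1/2,C\rho\}$. ∎

Together with (2.4), this shows that the deterministic complexity of reaching $\Delta^t\le\varepsilon\Delta^0$ is $\Theta(\rho^{-1}\log\frac1\varepsilon)$. The statement holds for $\varepsilon$ below an absolute constant, provided (A4) holds with $T=\lceil\rho^{-1}\log\frac1\varepsilon\rceil$.

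### 3.4 Analysis of randomized algorithms

A line search along a random direction in $Y$ defeats the preceding loss. The usual remedy is to penalize $\|Y\|^2$. Here that penalty would let a rank-one query create a dominant singular value in $G_Y$ and expose part of $Z$. We need instead a way to control large queries while keeping all singular values of $G_Y$ small.

By (F2), Markov's inequality and Chebyshev's inequality, there is an absolute constant $C_Z$ such that $Z=4\Gamma/\sqrt q$ satisfies

$$
\|Z\|\ge3\sqrt p,\qquad \|Z\|_{\rm op}\le C_Z \tag{3.4}
$$

with probability at least $24/25$, once $pq$ is large enough.

**Lemma 3.4 (A block with uniformly small singular values).** There are smooth maps $\lambda:\mathbb R^{p\times q}\to[1,\infty)$ and $\Pi:\mathbb R^{p\times q}\to\mathbb R^{p\times q}$, not depending on $Z$, with $\lambda(0)=1$ and $\Pi(0)=0$, that have the following property. For every $Z$ satisfying (3.4), put

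$$
\Phi(Y):=\lambda(Y)-\tfrac1p\langle Z,\Pi(Y)\rangle.
$$

Then, at every $Y$:

(a) $\|\Pi\|\le C\sqrt p\,\lambda$ and $|\Phi|\le C\lambda$;

(b) $\|\nabla\lambda\|_{\rm op}\le1/p$, $\|\nabla\Phi\|_{\rm op}\le C/p$, and $\|\nabla\Phi\|\ge1/\sqrt p$;

(c) $\|\nabla^2\lambda\|+\|\nabla^2\Phi\|\le C/(p\lambda)$.

*Proof. Step 1: the scale.* For $s>0$, let $M(s,Y)=\frac1p\operatorname{tr}(s^2I+YY^\top)^{1/2}$. Since $0<\partial_sM\le1$, the equation

$$
2\lambda=1+M(\lambda,Y)
$$

has a unique positive solution, which is smooth in $Y$. It satisfies $\lambda(0)=1$, $\lambda\ge1$ and $\|Y\|_*\le2p\lambda$. Moreover,

$$
\nabla\lambda=\frac{(\lambda^2I+YY^\top)^{-1/2}Y}{p(2-\partial_sM)},
$$

so $\|\nabla\lambda\|_{\rm op}\le1/p$ and $\|\nabla\lambda\|\le1/\sqrt p$.

With $A=[sI,\ Y]$, the function $pM=\|A\|_*$ is convex. It is at most $\frac12\operatorname{tr}(S^{-1}AA^\top+S)$ for every $S\succ0$, with equality when $S=(AA^\top)^{1/2}\succeq sI$. The second derivative of $M$ in a direction $(\dot s,H)$ therefore lies between $0$ and $(\dot s^2+\|H\|^2/p)/s$. Differentiating the defining equation twice gives $\|\nabla^2\lambda\|\le2/(p\lambda)$.

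*Step 2: the map $\Pi$.* For an integer $J$ to be fixed below, set

$$
P_s(Y)=s^2(s^2I+YY^\top)^{-1}Y,\qquad s_j=2^j\lambda(Y),\qquad \Pi=\frac1J\sum_{j=1}^JP_{s_j}.
$$

If $\sigma$ is a singular value of $Y$, the corresponding singular value of $P_s$ is $s^2\sigma/(s^2+\sigma^2)\le s/2$. This proves (a) once $J$ is fixed as an absolute constant.

*Step 3: the gradient.* In this step, constants do not depend on $J$. Let $R_s=s^2(s^2I+YY^\top)^{-1}$ and $R_s'=s^2(s^2I+Y^\top Y)^{-1}$. At fixed $s$,

$$
DP_s[H]=R_sHR_s'-s^{-2}P_sH^\top P_s.
$$

This linear map is self-adjoint. Hence

$$
p\nabla\Phi=\big(p-\langle Z,\partial_\lambda\Pi\rangle\big)\nabla\lambda-\frac1J\sum_{j=1}^JDP_{s_j}[Z]. \tag{3.5}
$$

Because the $s_j$ form a geometric sequence,

$$
\|\partial_\lambda\Pi\|_*=\frac1{J\lambda}\sum_\sigma\sigma\sum_{j=1}^J\frac{2s_j^2\sigma^2}{(s_j^2+\sigma^2)^2}\le\frac{C\|Y\|_*}{J\lambda}\le\frac{Cp}J.
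$$

Since $\|DP_s[Z]\|_{\rm op}\le2C_Z$, equation (3.5) gives $\|\nabla\Phi\|_{\rm op}\le C/p$.

The nonzero singular values of $I-R_s$, $I-R_s'$ and $P_s/s$ are at most $\min\{1,\sigma/s\}$. Each of these matrices thus has squared Frobenius norm at most $\|Y\|_*/s$. It follows that

$$
\|DP_{s_j}[Z]-Z\|\le3C_Z\sqrt{2p}\,2^{-j/2}.
$$

Substitution in (3.5) yields $p\|\nabla\Phi\|\ge3\sqrt p-\sqrt p-C\sqrt p/J$. Choosing $J\ge C$ proves (b).

*Step 4: the Hessian.* Write $\hat Y=\begin{pmatrix}0&Y\\Y^\top&0\end{pmatrix}$, and similarly for other matrices. With $\mathcal R=(\hat Y-\mathrm isI)^{-1}$, we have

$$
g(s,Y):=\tfrac1p\langle Z,P_s(Y)\rangle=\frac{s^2}{2p}\operatorname{Re}\operatorname{tr}(\hat Z\mathcal R),\qquad \|\mathcal R\|_{\rm op}\le1/s.
$$

In the direction $(\dot s,H)$, the first two derivatives of $\mathcal R$ are $-\mathcal R\mathcal E\mathcal R$ and $2\mathcal R\mathcal E\mathcal R\mathcal E\mathcal R$, where $\mathcal E=\hat H-\mathrm i\dot sI$. Expand $\mathcal E$ and apply Hölder's inequality, measuring $\hat H$ in the Frobenius norm. For terms with zero, one or two factors $\hat H$, use respectively

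$$
\|\hat Z\|_*\le Cp,\qquad\|\hat Z\|\le C\sqrt p,\qquad\|\hat Z\|_{\rm op}\le C.
$$

The $l$-th derivative of $g$ is then bounded by $Cs^{1-l}(|\dot s|+\|H\|/\sqrt p)^l$ for $l=1,2$. Composing with $s=2^j\lambda(Y)$ and using Step 1 proves (c). ∎

**Theorem 3.5 (Randomized lower bound).** Assume (A4) with $T=\lceil1/\rho\rceil$. For every randomized $k$-mode algorithm there is an $f\in\mathcal F(L,\mu)$ with $\Delta^0>0$ such that, with probability at least $9/10$,

$$
\Delta^t\ge\tfrac12\Delta^0\qquad\text{for all }t\le c/\rho.
$$

*Proof.* As before, we construct a loss in $\mathcal F(C,c\nu)$, where $\nu\in[\mu/L,1]$ is a constant multiple of $\mu/L$.

*Step 1: the loss.* Take $\beta=1$ and

$$
N=\lfloor c_1p/(\nu k)\rfloor,\qquad \alpha=\sqrt{\nu p/N},
$$

where $c_1\le1$ is fixed in Step 4. For $C_0$ large, we have $c/\rho\le N-1\le1/\rho$, and (3.3) holds. Let $Z$ satisfy (3.4). From now on, $\lambda,\Pi,\Phi$ and their derivatives are evaluated at $\alpha Y$. With $B$ from Lemma 3.1(e) and a constant $K\ge100$, define

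$$
f=\tfrac12\|x\|^2+\Phi^2S,\qquad S=KN+B(y),\qquad y=x/\lambda.
$$

Its gradients are

$$
\nabla_xf=x+\frac{\Phi^2}{\lambda}\nabla B(y),\qquad
G_Y=\alpha\Big(2\Phi S\,\nabla\Phi-\frac{\Phi^2}{\lambda}\langle\nabla B(y),y\rangle\nabla\lambda\Big). \tag{3.6}
$$

*Step 2: membership in the class.* Lemma 3.1 gives $\|\nabla B\|\le C\sqrt N$ and $|\langle\nabla B(y),y\rangle|\le CN$. By Lemma 3.4,

$$
\|G_Y\|\ge\alpha|\Phi|(2S-CN)/\sqrt p,
$$

with $C$ independent of $K$. Fix $K$ so that $2S-CN\ge S\ge N$. Then $\|G_Y\|^2\ge\nu\Phi^2S$. Also $\|x\|^2\le2\|\nabla_xf\|^2+C\Phi^2N$ by (3.6). Hence

$$
0\le f\le C\|\nabla f\|^2/\nu.
$$

A smooth function that is bounded below has arbitrarily small gradients. Thus $f_*=0$, and (A3) holds with constant $c\nu$.

For smoothness, differentiate along a unit direction in $W$. Since $\alpha/\sqrt p\le N^{-1/2}$, Lemma 3.4 gives

$$
|\dot\lambda|+|\dot\Phi|\le C/\sqrt N,\qquad |\ddot\lambda|+|\ddot\Phi|\le C/(N\lambda).
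$$

Put $\omega=1/(\lambda\sqrt N)$. For $l=0,1,2$, the $l$-th derivative of $\Phi^2$ is bounded by $C\lambda^2\omega^l$. By Lemma 3.1(e), that of $S$ is bounded by $CN\omega^l$. The product rule gives $|\ddot f|\le1+C\lambda^2N\omega^2\le C$. These constants do not depend on $c_1$.

*Step 3: a simulated run.* Draw uniform vectors $v_j$ and $Z=4\Gamma/\sqrt q$, independently of each other and of the seed. At query $t<N$, evaluate the single linear measurement $\langle Z,\Pi^t\rangle$, which determines $\Phi^t$. Compute the loss value and $G_X$ with $F^{[t]}$ in place of $F$. Return that value and $[G_X]_k$, padded with zeros.

In this simulation, $W^t$ is independent of $v_j$ for $j>t$. By Lemma 3.1(d), with probability at least $63/64$,

$$
\theta_j(y^t)=0\qquad\text{for all }t<j\le N. \tag{3.7}
$$

Now condition on the seed and all the $v_j$. Apply Gram–Schmidt to $\Pi^0,\dots,\Pi^{N-1}$, inserting a new orthogonal unit matrix by a fixed rule whenever a dependence occurs. This produces orthonormal $U_0,\dots,U_{N-1}$, where $U_t$ is determined by the numbers $\langle\Gamma,U_s\rangle$ with $s<t$. By rotational invariance, all the numbers $\langle\Gamma,U_t\rangle$ are independent standard Gaussians. With probability at least $49/50$, their squares sum to at most $50N$. Lemma 3.4(a) then gives

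$$
|\Phi^t/\lambda^t-1|\le C\sqrt{N/(pq)}\qquad\text{for all }t<N. \tag{3.8}
$$

By (A4), increasing $C_0$ makes the right side smaller than any prescribed constant. The events (3.4), (3.7) and (3.8) hold together with probability at least $9/10$.

*Step 4: consistency.* Work on this joint event and fix $t<N$. By Lemma 3.1(c), the simulated value and $G_X$ are correct. By Lemma 3.1(b), some $j$ has $\|\nabla_jF(y^t)\|\ge1/8$. Equation (3.6) gives

$$
\nabla_jf=\lambda\big(\nabla_jF(y)+(\Phi^2/\lambda^2-1)\nabla_jB(y)\big).
$$

Since $\|\nabla_jB\|\le C$, (3.8) and Lemma 3.2 imply $\sigma_k(G_X)\ge\lambda/(16\sqrt k)$. On the other hand, (3.6) and Lemma 3.4 give

$$
\|G_Y\|_{\rm op}\le C\alpha\lambda N/p\le C\lambda\sqrt{c_1/k},
$$

with $C$ independent of $c_1$. Fix $c_1$ so that $C\sqrt{c_1}<1/16$. By Lemma 3.2, every simulated answer is the true answer, so the simulated and true runs coincide.

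*Step 5: the gap.* We have $\Delta^0\le(K+3)N$. Since $\lambda\ge1$, (3.8) gives $\Phi^t\ge0.9$. Thus

$$
\Delta^t\ge0.81(K-3)N\ge\Delta^0/2\qquad(t<N).
$$

By averaging, there is a fixed choice of the $v_j$ and $Z$ for which the joint event has probability at least $9/10$ over the seed. This $Z$ satisfies (3.4), so its loss belongs to the required class. ∎

**Remark 3.6.** Under the assumptions of Theorem 3.5, a guarantee $\mathbb E\Delta^t\le(1-\rho')^t\Delta^0$ for all $t$ and all $f\in\mathcal F(L,\mu)$ forces $\rho'\le C\rho$. To see this, take $t=\lfloor c/\rho\rfloor$.

## 4 Results for SpecMuon

In this section SpecMuon means (2.1)–(2.3) with $\psi\in[1/2,1)$, which includes the value $0.95$ suggested in [1]. Assumption (A4) is not needed. Put $\bar k:=\max\{k,m/k\}$.

### 4.1 An explicit rate

**Theorem 4.1 (Linear rate under truncation).** Let $f\in\mathcal F(L,\mu)$. At every nonstationary iterate, (2.3) has a positive root. For any choice of roots,

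$$
\Delta^{t+1}\le\Big(1-\frac{\mu}{4L\bar k}\Big)\Delta^t.
$$

*Proof.* We prove along the way that $r_i=E$ at every iteration. Assume this at the current one, and put $\omega_i=\eta\sigma_i/(2E^2)$. Each retained mode then has $a_i=\eta/(1+\omega_i)$.

The sum $\sum_ia_i(La_i-\sigma_i)$ is negative for small $\eta>0$. As $\eta\to\infty$, we have $a_i\to2E^2/\sigma_i>\sigma_i/L$, because $\sigma_i^2\le2L\Delta^t<2LE^2$. A positive root therefore exists.

By (A1) and (2.3),

$$
f(W^+)\le f(W)-\tfrac12\sum_ia_i\sigma_i. \tag{4.1}
$$

Since $D_i\le a_i\sigma_i$ and $\psi\ge1/2$, the choice $\xi_i=0$ satisfies (2.2). Thus $r_i^+=E^+$, which completes the induction.

If $\omega_1\ge1$, then $a_1\sigma_1\ge E^2\ge\Delta^t$, and (4.1) at least halves the gap. Otherwise $\eta/2\le a_i\le\eta$ for all retained modes, and (2.3) gives

$$
\sum_ia_i\sigma_i=\frac{(\sum_ia_i\sigma_i)^2}{L\sum_ia_i^2}\ge\frac{(\sum_{i\le k}\sigma_i)^2}{4Lk}\ge\frac{\|G\|^2}{4L\bar k}.
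$$

The last step is the elementary inequality $\|G\|\le\max\{1,\sqrt m/k\}\sum_{i\le k}\sigma_i$. It is immediate for spectra of the form $(1,\dots,1,0,\dots,0)$. Every ordered spectrum is a nonnegative combination of these, so the triangle inequality gives the general case. Now combine (4.1) with (A3). ∎

### 4.2 Extremal examples: linear regression

Both terms in $\bar k$ are necessary already for the least-squares model of [1, Section 4.1]. As in [15], we use quadratics on which the iteration reduces to scalar recursions.

**Theorem 4.2 (Sharpness).** If $L\ge2\mu$, there is a least-squares loss in $\mathcal F(L,\mu)$ on which SpecMuon satisfies $\Delta^0>0$ and

$$
\Delta^t\ge\tfrac12\exp\Big(-\frac{C\mu t}{L\bar k}\Big)\Delta^0\qquad\text{for all }t\ge0.
$$

*Proof. Case 1: $k\le\sqrt m$ or $k\le6$.* Here $\bar k\le6m/k$. Let $f=\frac\mu2\|W-W_*\|^2$, $\ell=\lfloor m/k\rfloor$, and $\gamma=(1-\mu/L)^{1/\ell}$. Choose $W_*$ so that the nonzero singular values of the initial gradient are $1,\gamma,\dots,\gamma^{\ell-1}$, each repeated $k$ times.

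The retained values are equal, so (2.3) gives $a_i=\sigma_1/L$. The step multiplies the leading group by $\gamma^\ell$ and leaves the others unchanged. After reordering, the entire spectrum has been multiplied by $\gamma$. Hence

$$
\Delta^t=\gamma^{2t}\Delta^0\ge e^{-8\rho t}\Delta^0.
$$

*Case 2: $k>\sqrt m$ and $k\ge7$.* Here $\bar k=k$. Let $f=\frac12\|(W-W_*)A\|^2$ with $AA^\top=\operatorname{diag}(\mu,L,\dots,L)$. Choose $W_*$ so that the initial gradient is diagonal of rank $k$. Its first entry has magnitude $\sigma_1$, and its next $k-1$ entries have a common magnitude $\sigma_2$, where

$$
0<\sigma_2\le\frac{2\sigma_1}{k-1}. \tag{4.2}
$$

We show that this structure persists. Put $\alpha_i=La_i$. Since $r_1=r_2$ and $\sigma_2<\sigma_1$, we have $0<\alpha_1\le\alpha_2$. Rule (2.3) becomes

$$
(k-1)\alpha_2(\alpha_2-\sigma_2)=\alpha_1(\sigma_1-\alpha_1).
$$

If $\alpha_2\le\sigma_2$, the left side is nonpositive and the right side is positive, which is impossible. The right side is also at most $\alpha_2\sigma_1$. Therefore

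$$
0<\alpha_2-\sigma_2\le\frac{\sigma_1}{k-1},\qquad \alpha_1\le\frac{3\sigma_1}{k-1}.
$$

The new magnitudes are $\sigma_2^+=\alpha_2-\sigma_2$ and

$$
\sigma_1^+=\sigma_1-\frac\mu L\alpha_1\ge\Big(1-\frac{3\mu}{L(k-1)}\Big)\sigma_1\ge\frac{\sigma_1}2,
$$

so (4.2) is preserved. Under (4.2), the loss $\sigma_1^2/(2\mu)+(k-1)\sigma_2^2/(2L)$ lies between $\sigma_1^2/(2\mu)$ and $\sigma_1^2/\mu$. The claim follows. ∎

**Remark 4.3.** The worst-case rate of SpecMuon improves with the budget until $k\asymp\sqrt m$, where it has order $\mu/(L\sqrt m)$, and then deteriorates. For $k\le\sqrt m$ and under (A4), no $k$-mode algorithm improves on its rate by more than a constant factor. For larger $k$, SpecMuon loses a factor of order $k^2/m$ against (2.4), because weak modes receive steps at least as long as the dominant one.

## 5 Conclusion and Future Work

Under (A1)–(A4), the best contraction rate obtainable from loss values and $k$ leading modes has order $\mu k/(Lm)$. Directions of fast descent can remain outside the retained spectrum for the whole horizon. SpecMuon with rule (2.3) and $\psi\ge1/2$ attains the optimal order for $k\le\sqrt m$. In that range, a better guarantee requires information from the tail of the gradient or stronger assumptions on the loss.

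Three questions remain open here. For randomized algorithms we proved the sharp cost of halving the gap, but not the additional factor $\log(1/\varepsilon)$. We do not know the complexity at horizons beyond (A4). Finally, the losses in Section 3 are not convex, and it would be useful to know whether $k$-mode algorithms can be accelerated on strongly convex losses.
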